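# Worst-Case Variance of Weighted Fusion and the Critical Weight Exponents 1, √2 and 2

Claude

*Autonomous unpublished manuscript*

## Abstract

**Summary.** Weighted fusion replaces the ridge penalty by a penalty on signed differences of coefficients, with weights $|\rho_{ij}|^\gamma/(1-|\rho_{ij}|)$ computed from the design. We ask how well this penalty controls variance on the least favourable design. For Gaussian errors, fixed tuning parameters and $m=\min(n,p)\ge 8$, we determine three worst-case variances up to factors depending only on $\gamma$. Each has order $\sigma^2(1+m^{\kappa}/t)$, where $t$ is the multiplier of the penalty matrix. The exponent $\kappa$ is $(\gamma-1)_+$ for a normalized linear combination of coefficients, $(\gamma^2-2)_+/(\gamma+2)$ for a single coefficient, and $(\gamma-2)_+$ for the total variance divided by $m$. Thus, for fixed $t$, the standard error of each coefficient is bounded over all designs of all sizes if and only if $\gamma\le\sqrt2$. We also bound the smallest eigenvalue of the penalized Gram matrix. The regular simplex attains this bound when $\gamma\ge1$, $p\le n$ and $t$ is below an explicit level.

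**Keywords:** Multicollinearity; $p\gg n$ problem; Ridge fusion; Signed Laplacian; Standard error; Weighted fusion

## 1 Introduction

Our setting is the linear model

$$\mathbf y=\mathbf X\beta^*+\epsilon,\qquad \epsilon\sim N(\mathbf 0,\sigma^2\mathbf I). \tag{1}$$

A *design* is an $n\times p$ matrix $\mathbf X=(\mathbf x_1,\ldots,\mathbf x_p)$ with centered columns of unit length, whose correlations $\rho_{ij}=\mathbf x_i^T\mathbf x_j$ satisfy $|\rho_{ij}|<1$ for $i\ne j$. We write $\mathbf R=\mathbf X^T\mathbf X$ and $m=\min(n,p)$.

Ridge regression (Hoerl and Kennard, 1970) carries a guarantee that needs no assumption on the design. It replaces $\mathbf R$ by $\mathbf R+t\mathbf I$. Every normalized linear combination of its coefficients then has variance at most $\sigma^2/(4t)$, and the variances of all $p$ coefficients sum to at most $m\sigma^2/(4t)$. The elastic net (Zou and Hastie, 2005) is stabilized by the same matrix.

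Daye and Jeng (2007, 2009) introduced weighted fusion, which uses $\mathbf R+t\mathbf W$ instead. Here $\mathbf W$ is a signed Laplacian with weights $|\rho_{ij}|^\gamma/(1-|\rho_{ij}|)$. They argued that adding $\mathbf W$ raises the rank of $\mathbf R$ and so handles the case $p>n$. However, $\mathbf W$ responds to pairwise correlations, and a design can be singular while all of these are small. It is therefore natural to ask how much of the ridge guarantee survives.

Later theory depends on the same matrix. Hebiri and van de Geer (2011) assume a restricted eigenvalue condition on it. Huang et al. (2011) give a criterion for its invertibility, and assume a lower bound on its smallest eigenvalue or a sparse Riesz condition. The closest result we know is Lemma 1 of Li et al. (2020), which uses the fact that $\mathbf R+\mathbf W$ is diagonal for the linear weights $|\rho_{ij}|$. Their observation gives $\lambda_{\min}(\mathbf R+t\mathbf W)\ge\min(1,t)$ for $\gamma\le1$. It does not cover $\gamma>1$, which includes three of the five values that Daye and Jeng cross-validate.

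In this paper we answer the question for every $\gamma>0$. Fix $t\in(0,1]$, take the lasso parameter to be nonrandom, and let the design and its dimensions vary. Up to constants depending on $\gamma$, weighted fusion keeps the ridge guarantee

1. for all normalized linear combinations if and only if $\gamma\le1$;
2. for each single coefficient if and only if $\gamma\le\sqrt2$;
3. for the total variance if and only if $\gamma\le2$.

Beyond each threshold we find the exact power of $m$ that is lost. No logarithmic factor appears, even at the thresholds.

Some of our tools come from the study of energies of unit vectors. Theorem 1 uses a linear programming bound of degree two (Yudin, 1992; Cohn and Kumar, 2007), and the weighted simplex inequality behind it appears in Glazyrin and Park (2020). One step of Theorem 2 applies Hölder's inequality to each row of a linear relation, as in Bukh and Cox (2020) and Glazyrin and Park (2020). Those papers bound energies and coherence, whereas we need to control the inverse of $\mathbf R+t\mathbf W$.

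Section 2 states three inequalities for this matrix. Section 3 gives the worst-case variances and a minimax consequence. Section 4 describes the designs that attain them, and Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 The penalized Gram matrix

### 2.1 Definition

Let $s_{ij}=\operatorname{sgn}(\rho_{ij})$ and $w(a)=a^\gamma/(1-a)$, where $\gamma>0$. Define the symmetric matrix $\mathbf W$ by

$$\mathbf b^T\mathbf W\mathbf b=\sum_{i<j}w(|\rho_{ij}|)(b_i-s_{ij}b_j)^2. \tag{2}$$

For $\lambda_1\ge0$ and $t>0$, the weighted fusion estimator is

$$\hat\beta=\arg\min_\beta\left\{\|\mathbf y-\mathbf X\beta\|^2+\lambda_1\|\beta\|_1+t\beta^T\mathbf W\beta\right\}. \tag{3}$$

In the notation of Daye and Jeng, $t=\lambda_2/p$. Centering $\mathbf y$ does not change (3). We put

$$\mathbf A=\mathbf R+t\mathbf W.$$

The case $\lambda_1=0$ is the ridge fusion estimator $\mathbf A^{-1}\mathbf X^T\mathbf y$. With $z_+=\max(z,0)$ and $z_-=\max(-z,0)$, our three exponents are

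$$\kappa_1=(\gamma-1)_+,\qquad \kappa_2=\frac{(\gamma^2-2)_+}{\gamma+2},\qquad \kappa_3=(\gamma-2)_+. \tag{4}$$

### 2.2 The smallest eigenvalue

**Theorem 1.** *Let $\mathbf X$ be any design with $m\ge3$, and let $k=m-1$.*

*(a) If $\gamma\ge1$, then*

$$\lambda_{\min}(\mathbf A)\ge\min\left\{\frac{2t\,k^{2-\gamma}}{k-1},\ \Big(\gamma+\frac1{k-1}\Big)^{-1}\right\}. \tag{5}$$

*If $p\le n$ and the first term is the smaller one, equality holds for the regular simplex design, in which $\rho_{ij}=-1/k$ for all $i\ne j$.*

*(b) If $\gamma\le1$, then $\lambda_{\min}(\mathbf A)\ge\min(1,2\omega t)$, where $\omega=\inf_{0<a<1}w(a)/a\ge1$.*

**Remark 1:** For $p>n\ge5$, the first term of (5) is nearly attained. Take a simplex of $n-2$ columns and put all other columns in an orthogonal plane. Then $\mathbf A$ has an eigenvalue equal to that term with $k-2$ in place of $k$.

**Remark 2:** For $\gamma=1/2$, part (b) gives $\min(1,3\sqrt3\,t)$. When $3\sqrt3\,t\le1$, four columns forming a regular tetrahedron attain this value.

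### 2.3 Single coefficients

For $\gamma>1$ the smallest eigenvalue can tend to zero as $m$ grows. In the simplex, however, its eigenvector is spread over all coordinates. The next theorem limits how much of a poorly controlled direction can fall on one coordinate.

**Theorem 2.** *Let $\bar\gamma=\max(\gamma,\sqrt2)$. For every design and every $\mathbf b\in\mathbb R^p$,*

$$\|\mathbf b\|_{2+\bar\gamma}^2\le4\|\mathbf X\mathbf b\|^2+4^{\bar\gamma}m^{\kappa_2}\,\mathbf b^T\mathbf W\mathbf b. \tag{6}$$

*Consequently, $\mathbf A$ is positive definite and $(\mathbf A^{-1})_{jj}\le\max(4,\,4^{\bar\gamma}m^{\kappa_2}/t)$ for all $j$.*

**Remark 1:** The source of $\sqrt2$ is easiest to see when $\mathbf X\mathbf b=\mathbf 0$ and $\gamma>1$. The proof then gives

$$\|\mathbf b\|_{2+\gamma}^{2+\gamma}\le(\mathbf b^T\mathbf W\mathbf b)\,\|\mathbf b\|_{\gamma/(\gamma-1)}^{\gamma}.$$

The norm on the right is dominated by the norm on the left, in every dimension, exactly when $\gamma/(\gamma-1)\ge2+\gamma$. This is the condition $\gamma^2\le2$. Theorem 4 shows that the threshold cannot be improved.

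### 2.4 The trace

**Theorem 3.** *For every design,*

$$\operatorname{tr}(\mathbf A^{-1})\le10^5\,m\,\max\{1,(4m)^{\kappa_3}/t\}. \tag{7}$$

**Remark 1:** The trace has $p$ terms, but for $p\ge n$ and given $t$ the bound does not depend on $p$. We have not optimized the constant.

**Remark 2:** Theorems 2 and 3 use only the inequality $w(a)\ge a^\gamma$. They therefore also hold for the signed power weights $|\rho_{ij}|^\gamma$ considered by Huang et al. (2011).

## 3 Standard errors

### 3.1 Worst-case variance

Fix $n,p,\gamma,t$ and $\lambda_1$. Taking suprema over all $n\times p$ designs and all $\beta^*\in\mathbb R^p$, define

$$V_1=\sup\max_{\|\mathbf c\|=1}\operatorname{var}(\mathbf c^T\hat\beta),\qquad V_2=\sup\max_j\operatorname{var}(\hat\beta_j),\qquad V_3=\sup\frac1m\sum_{j=1}^p\operatorname{var}(\hat\beta_j).$$

**Theorem 4.** *Assume model (1), with nonrandom $\gamma>0$, $t>0$ and $\lambda_1\ge0$. Then $\operatorname{cov}(\hat\beta)\preceq\sigma^2\mathbf A^{-1}$ for every design and every $\beta^*$. Moreover, there are positive constants $c_\gamma,C_\gamma$, depending only on $\gamma$, such that whenever $m\ge8$,*

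$$c_\gamma\sigma^2\Big(1+\frac{m^{\kappa_l}}t\Big)\le V_l\le C_\gamma\sigma^2\Big(1+\frac{m^{\kappa_l}}t\Big),\qquad l=1,2,3. \tag{8}$$

**Remark 1:** The constants do not involve $\lambda_1$. The lasso penalty therefore does not change the order of any worst-case variance. For $\lambda_1>0$, the lower bounds use large values of $\beta^*$.

**Remark 2:** At $\lambda_1=0$, the covariance formula (18) of Daye and Jeng (2007) equals $\sigma^2\mathbf A^{-1}$. Theorem 4 shows that this matrix is a finite-sample upper bound for every $\lambda_1$. It also shows that the bounds on $\mathbf A^{-1}$ from Theorems 1–3 have the right order for all $t$.

### 3.2 Minimax risk

The penalty expresses the belief that $\beta^{*T}\mathbf W\beta^*$ is small. One may ask whether another estimator could use this belief and avoid the thresholds. Let

$$\Theta=\{\beta:t\beta^T\mathbf W\beta\le\sigma^2\},\qquad \mathcal M(\mathbf X,\mathbf c)=\inf_T\sup_{\beta^*\in\Theta}E(T-\mathbf c^T\beta^*)^2,$$

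where $T$ ranges over all estimators. Let $\mathbf e_j$ denote the $j$th coordinate vector.

**Corollary 1.** *Assume model (1) and $m\ge8$. Up to factors depending only on $\gamma$,*

$$\sup_{\mathbf X}\max_{\|\mathbf c\|=1}\mathcal M(\mathbf X,\mathbf c)\asymp\sigma^2\Big(1+\frac{m^{\kappa_1}}t\Big),\qquad \sup_{\mathbf X}\max_j\mathcal M(\mathbf X,\mathbf e_j)\asymp\sigma^2\Big(1+\frac{m^{\kappa_2}}t\Big).$$

*Ridge fusion attains both orders.*

**Remark 1:** For fixed $t$, individual coefficients can thus be estimated over $\Theta$ with risk bounded across all designs if and only if $\gamma\le\sqrt2$. The reduction of $\mathcal M$ to $\mathbf c^T\mathbf A^{-1}\mathbf c$ is the standard argument for linear functionals (Donoho, 1994). The new ingredient is the size of this quantity.

## 4 Least favourable designs

The lower bounds use two families of columns, each with a parameter $\tau\in(0,1]$.

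1. *Balanced design.* There are $q\ge4$ columns with common correlation $-(1-\tau)/(q-1)$.

2. *Unbalanced design.* For $N\ge4$, let $\mathbf z_1,\ldots,\mathbf z_N$ be unit vectors with mutual inner products $-1/(N-1)$. Let $\mathbf u,\mathbf z$ be orthonormal and orthogonal to all of them. Put $\xi=N^{-1/(2+\gamma)}$ and $\alpha=1/(N\xi)$, and define

$$\mathbf x_0=\sqrt{1-\tau}\,\mathbf u+\sqrt\tau\,\mathbf z,\qquad \mathbf x_j=-\alpha\mathbf u+\sqrt{1-\alpha^2}\,\mathbf z_j\quad(1\le j\le N). \tag{9}$$

Both families have familiar limits as $\tau\to0$. The first tends to the correlation matrix of the indicators of a factor with $q$ equally likely levels. The second tends to that of a factor with $N$ equally likely levels and one further level, which for large $N$ is about $N^{2/(2+\gamma)}$ times as likely as each of the others. The coefficient of this frequent level is the one that becomes unstable for $\gamma>\sqrt2$.

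Table 1 lists the exponents at the values cross-validated by Daye and Jeng and at the two thresholds that their grid omits.

Table 1: Powers of $m$ in the worst-case variances

| $\gamma$ | 0.5 | 1 | $\sqrt2$ | 2 | 2.5 | 5 | 25 |
|---|---|---|---|---|---|---|---|
| Linear combination, $\kappa_1$ | 0 | 0 | 0.41 | 1 | 1.5 | 4 | 24 |
| Single coefficient, $\kappa_2$ | 0 | 0 | 0 | 0.5 | 0.94 | 3.29 | 23.07 |
| Total divided by $m$, $\kappa_3$ | 0 | 0 | 0 | 0 | 0.5 | 3 | 23 |

## 5 Discussion

A large exponent $\gamma$ lets weighted fusion ignore weak correlations. Our results measure what this costs in stability, since many weak correlations can together produce a linear dependence. For fixed $t$, the largest exponent that protects every coefficient on every design is $\sqrt2$. With a larger exponent, the same protection requires $t$ of order at least $m^{\kappa_2}$, which multiplies the penalty on strongly correlated pairs by that factor.

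These are worst-case statements, and a particular design may behave much better. They treat the tuning parameters as fixed and do not cover the extra variability of cross-validation. Normality enters Theorem 4 only through the Poincaré inequality. For ridge fusion, uncorrelated errors of common variance suffice.

## 6 Appendix

### 6.1 Preliminaries

Replacing $(\mathbf x_j,b_j)$ by $(-\mathbf x_j,-b_j)$ changes neither $\mathbf X\mathbf b$ nor $\mathbf b^T\mathbf W\mathbf b$. When proving an inequality for one vector $\mathbf b$, we may therefore assume $\mathbf b\ge\mathbf 0$.

Let $a_{ij}=(\rho_{ij})_-$. A negatively correlated pair contributes $w(a_{ij})(b_i+b_j)^2$ to (2). For $\mathbf b\ge\mathbf 0$, the square is at least $4b_ib_j$ and at least $b_i^2+b_j^2$. Hence

$$\mathbf b^T\mathbf W\mathbf b\ge2\sum_{i,j}w(a_{ij})b_ib_j,\qquad \mathbf b^T\mathbf W\mathbf b\ge\sum_ib_i^2\sum_jw(a_{ij}). \tag{10}$$

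These inequalities hold for any nonnegative weight function with $w(0)=0$.

We also use a weighted form of the bound of Welch (1974). If $\mathbf M\succeq0$ has unit diagonal and rank at most $m$, then

$$\sum_{i,j}b_ib_jM_{ij}^2\ge\|\mathbf b\|_1^2/m\qquad\text{for }\mathbf b\ge\mathbf 0. \tag{11}$$

This is the inequality $\operatorname{tr}(\mathbf K^2)\ge(\operatorname{tr}\mathbf K)^2/m$ for the matrix $K_{ij}=\sqrt{b_ib_j}\,M_{ij}$.

### 6.2 Proof of Theorem 1

We first show that, for $\nu\ge1$ and $|z|\le k$,

$$z_+^\nu-1+\nu(1-z)\ge(\nu-1)\frac{(1-z)^2}{k+1}. \tag{12}$$

If $z\le0$, the left side is at least $(\nu-1)(1-z)$, and $1-z\le k+1$. If $z>0$, then $z^\nu\ge z+(\nu-1)z\log z$, so the left side is at least $(\nu-1)(z\log z-z+1)$. For $z\le1$, Taylor's theorem bounds $z\log z-z+1$ below by $(1-z)^2/2$. For $1\le z\le k$, the inequality $\log z\ge2(z-1)/(z+1)$ bounds it below by $(1-z)^2/(z+1)$. This proves (12).

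Let $\gamma\ge1$ and $|\rho|<1$. Put $z=-k\rho$ in (12), multiply by $k^{-\nu}$, and sum over $\nu=\gamma,\gamma+1,\ldots$. Since $w(a)=\sum_\nu a^\nu$, we obtain

$$w(\rho_-)-w(1/k)+w'(1/k)(\rho+1/k)\ge\Big\{\frac{w'(1/k)}k-w(1/k)\Big\}\frac{(1+k\rho)^2}m.$$

Let $t_0=1/\{2w'(1/k)\}$ and $\zeta=1/k-2t_0w(1/k)$. Convexity of $w$ gives $\zeta\ge0$. Dividing by $w'(1/k)$ yields

$$\rho+2t_0w(\rho_-)\ge\zeta\Big\{\frac{(1+k\rho)^2}m-1\Big\}. \tag{13}$$

The matrix $\mathbf M=(\mathbf 1\mathbf 1^T+k\mathbf R)/m$ is positive semidefinite with unit diagonal. Centering gives $\operatorname{rank}\mathbf R\le n-1$, so $\operatorname{rank}\mathbf M\le m$. For $\mathbf b\ge\mathbf 0$, inequalities (10), (13) and (11) give in turn

$$\begin{aligned}
\mathbf b^T(\mathbf R+t_0\mathbf W)\mathbf b&\ge\|\mathbf b\|^2+\sum_{i\ne j}b_ib_j\{\rho_{ij}+2t_0w(a_{ij})\}\\
&\ge\|\mathbf b\|^2+\zeta\sum_{i\ne j}b_ib_j(mM_{ij}^2-1)\\
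&\ge(1-k\zeta)\|\mathbf b\|^2.
\end{aligned}$$

Here $1-k\zeta=2t_0kw(1/k)=\{\gamma+1/(k-1)\}^{-1}$. Since $\mathbf A\succeq\min(1,t/t_0)(\mathbf R+t_0\mathbf W)$ and $kw(1/k)=k^{2-\gamma}/(k-1)$, inequality (5) follows.

If $p\le n$, a regular simplex with $p$ vertices fits in the space of centered vectors. For it, $\mathbf R\mathbf 1=\mathbf 0$ and $\mathbf W\mathbf 1=2kw(1/k)\mathbf 1$. This proves the equality statement.

For (b), take $t_0=1/(2\omega)$. Then $\rho+2t_0w(\rho_-)\ge0$, so the first line of the last display gives $\mathbf R+t_0\mathbf W\succeq\mathbf I$. Rescaling as above completes the proof. □

### 6.3 Proof of Theorem 2

We use only $w(a)\ge a^{\bar\gamma}$, so we may assume $\gamma\ge\sqrt2$. Take $\mathbf b\ge\mathbf 0$, $\mathbf b\ne\mathbf 0$, and put $\eta=\|\mathbf X\mathbf b\|$ and $\mathcal E=\mathbf b^T\mathbf W\mathbf b$. From now on, restrict all indices, and the matrix $\mathbf R$, to the support of $\mathbf b$. Define

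$$h_i=\sum_j|\rho_{ij}|b_j,\qquad g_i=\sum_ja_{ij}b_j,\qquad f_i=(\mathbf R\mathbf b)_i=h_i-2g_i.$$

Then $h_i\ge b_i$ and $|f_i|=|\mathbf x_i^T\mathbf X\mathbf b|\le\eta$. Rescale $\mathbf b$ so that

$$\sum_ib_i^2h_i^\gamma=1. \tag{14}$$

This implies $\|\mathbf b\|_{2+\gamma}\le1$, so it suffices to prove $1\le4\eta^2+4^\gamma m^{\kappa_2}\mathcal E$.

Let $\mathbf D=\operatorname{diag}(h_i/b_i)$. The inequality $2|v_iv_j|\le v_i^2b_j/b_i+v_j^2b_i/b_j$ gives $\mathbf R\preceq\mathbf D$. Thus $\mathbf D^{-1/2}\mathbf R\mathbf D^{-1/2}$ has eigenvalues in $[0,1]$ and rank at most $m$. Its trace is at most $m$, and $\mathbf R\mathbf D^{-1}\mathbf R\preceq\mathbf R$. These two facts give

$$\sum_i\frac{b_i}{h_i}\le m,\qquad \sum_i\frac{b_i}{h_i}f_i^2\le\eta^2. \tag{15}$$

Let $I=\{i:f_i\ge h_i/2\}$. On $I$ we have $b_i\le h_i\le2\eta$, and (15) gives $\sum_{i\in I}b_ih_i\le4\eta^2$. Therefore

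$$\sum_{i\in I}b_i^2h_i^\gamma\le(2\eta)^{2+\gamma}. \tag{16}$$

Let $\gamma'=\gamma/(\gamma-1)$. Outside $I$ we have $h_i<4g_i$, and Hölder's inequality gives $g_i^\gamma\le\|\mathbf b\|_{\gamma'}^\gamma\sum_ja_{ij}^\gamma$. By (10),

$$\sum_{i\notin I}b_i^2h_i^\gamma\le4^\gamma\|\mathbf b\|_{\gamma'}^\gamma\,\mathcal E. \tag{17}$$

To bound this norm, put $\theta=\gamma'/(2+\gamma)=\gamma/(\gamma^2+\gamma-2)$. Since $\gamma^2\ge2$, we have $1/(1+\gamma)\le\theta\le1$. Hence $\gamma\theta\ge1-\theta$, and

$$b_i^{\gamma'}=(b_i^2h_i^\gamma)^\theta(b_i/h_i)^{\gamma\theta}\le(b_i^2h_i^\gamma)^\theta(b_i/h_i)^{1-\theta}.$$

Hölder's inequality, (14) and (15) yield $\sum_ib_i^{\gamma'}\le m^{1-\theta}$. Thus $\|\mathbf b\|_{\gamma'}^\gamma\le m^{(1-\theta)(\gamma-1)}=m^{\kappa_2}$.

Adding (16) and (17) gives $1\le(2\eta)^{2+\gamma}+4^\gamma m^{\kappa_2}\mathcal E$. If $2\eta\le1$, the first term is at most $4\eta^2$. If $2\eta>1$, the required inequality is immediate. This proves (6).

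Positive definiteness of $\mathbf A$ follows from (6). So does the diagonal bound, because $(\mathbf A^{-1})_{jj}=\max_{\mathbf b\ne\mathbf 0}b_j^2/(\mathbf b^T\mathbf A\mathbf b)$. □

### 6.4 A lemma for Theorem 3

The important feature of the following lemma is that $\mathbf Q$ does not depend on $\mathbf u$. This will allow us to sum over an orthonormal basis.

**Lemma 1.** *Given $r_1,\ldots,r_N\ge0$, there is a matrix $\mathbf Q\succeq0$ with $\operatorname{tr}\mathbf Q\le6000$ such that*

$$\sum_jr_ju_j\le-1\quad\Longrightarrow\quad(\mathbf u^T\mathbf Q\mathbf u)\sum_jr_j^2(1-u_j)^2\ge1.$$

*Proof.* Order the indices so that $r_1\ge\cdots\ge r_N$. For $0\le l\le N$, let $M_l=1+\sum_{j\le l}r_j$. For each integer $d\ge0$, let $l_d$ be the last index with $M_{l_d}<2^{d+1}$. Let $\mathbf z_d$ be the vector $(r_j1_{\{j>l_d\}})_j$ scaled to unit length, or zero if that vector vanishes. Define

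$$U_{d,l}=\sum_{l<j\le l_d}r_ju_j,\qquad P_d(\mathbf u)=\sum_{0\le l<l_d}U_{d,l}^2.$$

The quadratic form $P_d$ has trace $\sum_{j\le l_d}jr_j^2\le(\sum_{j\le l_d}r_j)^2\le4^{d+1}$. Set

$$\mathbf u^T\mathbf Q\mathbf u=\sum_{d\ge0}\left\{4^{3-d}(\mathbf z_d^T\mathbf u)^2+4^{5-2d}P_d(\mathbf u)\right\}.$$

Then $\operatorname{tr}\mathbf Q\le\frac43(4^3+4^6)<6000$.

Now suppose $\sum_jr_ju_j\le-1$. Put $\ell=\sum_jr_j^2(1-u_j)^2$ and $S_l=1+\sum_{j\le l}r_ju_j$. Let $l^*$ be the last index with $S_{l^*}\ge M_{l^*}/2$. It exists and is less than $N$, because $S_0=M_0$ and $S_N\le0$. By its definition,

$$\sum_{l^*<j\le l}r_j(\tfrac12-u_j)>0\qquad\text{for all }l>l^*.$$

Since the $r_j$ are nonnegative and nonincreasing, summation by parts gives $\sum_{j>l^*}r_j^2(\frac12-u_j)\ge0$. Using $(1-u)^2\ge\frac14+(\frac12-u)$, we conclude that

$$\sum_{j>l^*}r_j^2\le4\ell. \tag{18}$$

Choose $d$ with $2^d\le M_{l^*}<2^{d+1}$. Then $l^*\le l_d$, and

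$$\sum_{j>l_d}r_ju_j+U_{d,l^*}=S_N-S_{l^*}\le-2^{d-1}.$$

One of the two terms on the left is therefore at most $-2^{d-2}$.

If it is the first term, (18) gives $4^{d-2}\le4\ell(\mathbf z_d^T\mathbf u)^2$. Hence $\ell\cdot4^{3-d}(\mathbf z_d^T\mathbf u)^2\ge1$.

If it is the second term, put $y_l=(U_{d,l})_-$. Then $y_{l_d}=0$ and $y_{l-1}-y_l\le r_l(u_l)_-\le r_l|1-u_l|$. Telescoping and applying the Cauchy–Schwarz inequality,

$$4^{d-2}\le y_{l^*}^2\le2\sum_{l^*<l\le l_d}y_{l-1}(y_{l-1}-y_l)\le2\sqrt{P_d(\mathbf u)\,\ell}.$$

Hence $\ell\cdot4^{5-2d}P_d(\mathbf u)\ge1$. In both cases $\ell\,\mathbf u^T\mathbf Q\mathbf u\ge1$. □

### 6.5 Proof of Theorem 3

Let $a_0=1/(4m)$ and $w_0(a)=a^21_{\{a\ge a_0\}}$. Define $\mathbf W_0$ by (2) with $w_0$ in place of $w$, and put $\mathbf A_0=\mathbf R+\mathbf W_0$. Since $w\ge a_0^{\kappa_3}w_0$, we have $\mathbf A\succeq\min(1,ta_0^{\kappa_3})\mathbf A_0$. It suffices to show that $\mathbf A_0$ is positive definite and $\operatorname{tr}(\mathbf A_0^{-1})\le10^5m$.

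*Step 1: small correlations.* Let $\mathbf b\ge\mathbf 0$. We have $\rho_{ij}^2\le\rho_{ij}+2a_{ij}$ and $a_{ij}\le a_0+w_0(a_{ij})/a_0$. By (11) and (10),

$$\frac{\|\mathbf b\|_1^2}m\le\mathbf b^T\mathbf R\mathbf b+\frac{\|\mathbf b\|_1^2}{2m}+4m\,\mathbf b^T\mathbf W_0\mathbf b.$$

Thus $\|\mathbf b\|_1^2\le8m^2\,\mathbf b^T\mathbf A_0\mathbf b$, and sign changes extend this to all $\mathbf b$. Hence $\mathbf A_0$ is positive definite, and

$$\mathbf z^T\mathbf A_0^{-1}\mathbf z=\max_{\mathbf b\ne\mathbf 0}\frac{(\mathbf z^T\mathbf b)^2}{\mathbf b^T\mathbf A_0\mathbf b}\le\frac12\qquad\text{whenever }\|\mathbf z\|_\infty\le a_0. \tag{19}$$

*Step 2: degrees.* Let $\delta_i=(\mathbf A_0)_{ii}=\sum_jw_0(|\rho_{ij}|)\ge1$, where the sum includes the term $w_0(1)=1$ for $j=i$. Put $L=\sum_i1/\delta_i$. Apply (11) with $b_i=1/\delta_i$, and use $2b_ib_j\le b_i^2+b_j^2$. This gives

$$L^2/m\le a_0^2L^2+\sum_{i,j}w_0(|\rho_{ij}|)b_ib_j\le a_0^2L^2+L.$$

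Since $a_0^2\le1/(2m)$,

$$\sum_i1/\delta_i\le2m. \tag{20}$$

*Step 3: one diagonal entry.* Let $(\mu,\mathbf v)$ run over the eigenpairs of an orthonormal eigenbasis of $\mathbf A_0$, so that $(\mathbf A_0^{-1})_{ii}=\sum v_i^2/\mu$. Fix $i$, and define

$$\mathcal N_i=\{j\ne i:|\rho_{ij}|\ge a_0\},\qquad \mathcal L_i(\mathbf v)=\sum_{j\in\mathcal N_i}\rho_{ij}^2(v_i-s_{ij}v_j)^2.$$

Let $\mathbf z$ have entries $z_j=\rho_{ij}1_{\{|\rho_{ij}|<a_0\}}$. Row $i$ of the eigenvalue equation is

$$\delta_iv_i+\sum_{j\in\mathcal N_i}\rho_{ij}(1-|\rho_{ij}|)v_j+\mathbf z^T\mathbf v=\mu v_i. \tag{21}$$

We divide the eigenpairs into three classes.

The first class has $\mu\ge\delta_i/4$. It contributes at most $4/\delta_i$ to $\sum v_i^2/\mu$.

The second class consists of the remaining pairs with $|\mathbf z^T\mathbf v|\ge\delta_i|v_i|/4$. By (19), it contributes at most $16\delta_i^{-2}\,\mathbf z^T\mathbf A_0^{-1}\mathbf z\le8/\delta_i$.

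The third class contains all other pairs, and these have $v_i\ne0$. For $j\in\mathcal N_i$, put

$$r_j=2|\rho_{ij}|(1-|\rho_{ij}|)/\delta_i,\qquad u_j=s_{ij}v_j/v_i.$$

Dividing (21) by $v_i$ shows that $\sum_jr_ju_j\le-1$. The $r_j$ do not depend on the eigenpair, so Lemma 1 supplies a single matrix $\mathbf Q$ for the whole class. Let $\mathbf Q_i$ have entries $s_{ij}s_{il}Q_{jl}$ for $j,l\in\mathcal N_i$, and zeros elsewhere. Then $\mathbf Q_i\succeq0$, $\operatorname{tr}\mathbf Q_i\le6000$, and

$$v_i^4\le4\delta_i^{-2}\,\mathcal L_i(\mathbf v)\,\mathbf v^T\mathbf Q_i\mathbf v.$$

Taking square roots and using $2xy\le x^2/4+4y^2$, we find

$$\frac{v_i^2}\mu\le\frac{\mathcal L_i(\mathbf v)}{4\mu^2}+\frac4{\delta_i^2}\,\mathbf v^T\mathbf Q_i\mathbf v.$$

By orthonormality, $\sum\mathbf v^T\mathbf Q_i\mathbf v\le6000$. The three classes together give

$$(\mathbf A_0^{-1})_{ii}\le\frac{24012}{\delta_i}+\sum_{(\mu,\mathbf v)}\frac{\mathcal L_i(\mathbf v)}{4\mu^2}. \tag{22}$$

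*Step 4: summation.* For every eigenpair, $\sum_i\mathcal L_i(\mathbf v)=2\mathbf v^T\mathbf W_0\mathbf v\le2\mu$. Summing (22) over $i$ and using (20) gives

$$\operatorname{tr}(\mathbf A_0^{-1})\le48024\,m+\tfrac12\operatorname{tr}(\mathbf A_0^{-1}).$$

Hence $\operatorname{tr}(\mathbf A_0^{-1})\le10^5m$. □

### 6.6 Proof of Theorem 4

*Upper bounds.* Since $\mathbf A$ is positive definite, (3) has a unique solution. Let $\Delta=\hat\beta(\mathbf y)-\hat\beta(\mathbf y')$. The KKT conditions and monotonicity of the subdifferential give $\Delta^T\mathbf A\Delta\le\Delta^T\mathbf X^T(\mathbf y-\mathbf y')$. Thus $\hat\beta$ is Lipschitz in $\mathbf y$.

On the set of responses that produce a given sign pattern with support $S$,

$$\hat\beta_S=\mathbf A_{SS}^{-1}\{\mathbf X_S^T\mathbf y-\lambda_1\operatorname{sgn}(\hat\beta_S)/2\}.$$

There are finitely many patterns. The Jacobian of $\hat\beta$ is therefore almost everywhere of the form $\mathbf G_S\mathbf X^T$, where $\mathbf G_S$ is $\mathbf A_{SS}^{-1}$ padded with zeros. Moreover,

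$$\mathbf G_S\mathbf R\mathbf G_S\preceq\mathbf G_S\mathbf A\mathbf G_S=\mathbf G_S\preceq\mathbf A^{-1}.$$

The last inequality holds because $\mathbf c^T\mathbf G_S\mathbf c$ is the maximum of $2\mathbf c^T\mathbf b-\mathbf b^T\mathbf A\mathbf b$ over vectors supported on $S$.

The Gaussian Poincaré inequality (Chen, 1982) states that $\operatorname{var}f(\mathbf y)\le\sigma^2E\|\nabla f(\mathbf y)\|^2$ for Lipschitz $f$. Taking $f=\mathbf c^T\hat\beta$ gives $\operatorname{cov}(\hat\beta)\preceq\sigma^2\mathbf A^{-1}$. Theorems 1, 2 and 3 now give the upper bounds for $V_1$, $V_2$ and $V_3$, respectively.

*Reduction to ridge fusion.* Take any linearly independent family of at most $m-3$ unit vectors. It can be placed in the $(n-1)$-dimensional space of centered vectors so that an orthogonal plane is left free. Complete it to a design by putting the remaining columns on distinct lines of that plane. Then $\mathbf A$ is block diagonal and (3) separates. In the rest of this proof, all vectors and matrices refer to the first block, where $\mathbf R$ is invertible.

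Let $\beta^*=K\mathbf R^{-1}\mathbf A\mathbf 1$. For each fixed $\epsilon$ and all sufficiently large $K$, the vector

$$K\mathbf 1+\mathbf A^{-1}(\mathbf X^T\epsilon-\lambda_1\mathbf 1/2)$$

is positive and satisfies the KKT conditions, so it equals $\hat\beta$. Write $\operatorname{var}Z=\frac12E(Z-Z')^2$, with $Z'$ an independent copy of $Z$. Fatou's lemma gives, for every $\mathbf c$,

$$\liminf_{K\to\infty}\operatorname{var}(\mathbf c^T\hat\beta)\ge\sigma^2\|\mathbf X\mathbf A^{-1}\mathbf c\|^2. \tag{23}$$

It remains to bound the right side of (23) from below. We use $w(a)\le2a^\gamma$ for $a\le1/2$.

*Linear combinations.* In the balanced design of Section 4, let $\mathbf c=\mathbf 1/\sqrt q$. Then $\mathbf R\mathbf c=\tau\mathbf c$ and $\mathbf W\mathbf c=\psi\mathbf c$, where

$$\psi=2(q-1)\,w\Big(\frac{1-\tau}{q-1}\Big)\le B_q:=4(q-1)^{1-\gamma}.$$

Choose $\tau=\min(1,tB_q)$. Then $t\psi\le\tau$, since $\psi=0$ when $\tau=1$. Consequently,

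$$\|\mathbf X\mathbf A^{-1}\mathbf c\|^2=\frac\tau{(\tau+t\psi)^2}\ge\frac1{4\tau}=\frac14\max\Big(1,\frac1{tB_q}\Big). \tag{24}$$

Taking $q=4$ for $\gamma\le1$ and $q=m-4$ for $\gamma>1$ proves the lower bound for $V_1$.

*Total variance.* Take $\lfloor(m-3)/4\rfloor\ge m/10$ mutually orthogonal copies of the balanced design with $q=4$. Their vectors $\mathbf c$ are orthonormal, so (23) and (24) bound $V_3$ below by a constant multiple of $\sigma^2(1+1/t)$. For $\gamma>2$ we also use $V_3\ge V_1/m$, which is at least a constant multiple of $\sigma^2m^{\gamma-2}/t$. Together these prove the lower bound for $V_3$.

*Single coefficients.* Consider the unbalanced design (9). Its $N+1$ columns are linearly independent, and $\alpha\le N^{-1/2}\le1/2$. For distinct $i,j\ge1$,

$$|\rho_{0j}|\le\alpha,\qquad |\rho_{ij}|=\frac{1-N\alpha^2}{N-1}\le\frac2N.$$

Let $b_0=1$ and $b_j=\sqrt{1-\tau}\,\xi$ for $j\ge1$. Since $\sum_j\mathbf z_j=\mathbf 0$, we have $\mathbf X\mathbf b=\sqrt\tau\,\mathbf z$. By (2),

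$$\mathbf b^T\mathbf W\mathbf b\le8N\alpha^\gamma+4N^2(2/N)^\gamma\xi^2=B'_N,\qquad B'_N:=(8+2^{\gamma+2})N^{-(\gamma^2-2)/(\gamma+2)}.$$

Also $\mathbf b^T\mathbf W\mathbf b=0$ when $\tau=1$. The choice $\tau=\min(1,tB'_N)$ therefore gives $\mathbf b^T\mathbf A\mathbf b\le2\tau$.

Let $\mathbf g=\mathbf A^{-1}\mathbf e_0$. Then $g_0=(\mathbf A^{-1})_{00}\ge b_0^2/(\mathbf b^T\mathbf A\mathbf b)\ge1/(2\tau)$. Only $\mathbf x_0$ has a component along $\mathbf z$, so

$$\|\mathbf X\mathbf g\|^2\ge\tau g_0^2\ge\frac14\max\Big(1,\frac1{tB'_N}\Big).$$

Taking $N=4$ for $\gamma\le\sqrt2$ and $N=m-4$ for $\gamma>\sqrt2$ proves the lower bound for $V_2$. □

### 6.7 Proof of Corollary 1

Fix a design and $\mathbf c\ne\mathbf 0$. Put $\mathbf g=\mathbf A^{-1}\mathbf c$ and $v=\mathbf c^T\mathbf A^{-1}\mathbf c$. The ridge fusion estimate of $\mathbf c^T\beta^*$ has variance $\sigma^2\mathbf g^T\mathbf R\mathbf g$ and bias $-t\mathbf g^T\mathbf W\beta^*$. On $\Theta$, the Cauchy–Schwarz inequality bounds the squared bias by $\sigma^2t\,\mathbf g^T\mathbf W\mathbf g$. The risk is therefore at most $\sigma^2v$.

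Conversely, let $\beta=\sigma\mathbf g/\sqrt v$. Then $\beta^T\mathbf A\beta=\sigma^2$, so $\pm\beta\in\Theta$ and $\|\mathbf X\beta\|\le\sigma$. Every test between $\beta$ and $-\beta$ has average error probability at least $\Phi(-1)>1/7$, where $\Phi$ is the standard normal distribution function. Applying this to the sign of any estimator $T$, and using $(\mathbf c^T\beta)^2=\sigma^2v$, gives

$$\sigma^2v/7\le\mathcal M(\mathbf X,\mathbf c)\le\sigma^2v.$$

Theorems 1 and 2 bound $v$ from above. The matching lower bounds follow from Theorem 4, because $\sigma^2v\ge\operatorname{var}(\mathbf c^T\hat\beta)$. □
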